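\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{defi}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vxi}{\boldsymbol{\xi}}

\begin{document}
\title{A One-Lattice Proof of a Finite-SNR Secrecy Bound for the
Gaussian Wiretap Multiple-Access Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $K\ge2$ users who send confidential messages over a real Gaussian
multiple-access channel with fixed, known, nonzero gains while an external
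eavesdropper listens. Babaheidarian, Salimi and Papadimitratos gave a sum rate
that is achievable under weak secrecy at finite SNR. It is obtained by taking
$K(K-1)+1$ independent integer equations, spending the least noisy one on
jamming, adding the compute-and-forward rates of the others, and subtracting an
explicit leakage term. Their scheme is built on $K^2$ nested lattice pairs. We
prove the same bound with one lattice and no lattice decoding. All signals are
drawn Gaussian, and their cosets modulo the lattice are made public. Reliability
and secrecy are then governed by a single function, the entropy of a Gaussian
vector given its coset, which Siegel's mean value formula estimates in a few
lines. An ordinary random wiretap code, analyzed here in full, completes the
proof. We also recover the optimal sum secure degrees of freedom for almost all
gains.
\end{abstract}

\section{Introduction}\label{sec:intro}
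Algebraic structure can give a code an advantage over independent random
codebooks, both in source coding~\cite{km} and in secure
communication~\cite{heyener}. The $K$-user Gaussian wiretap multiple-access
channel (GW-MAC) is a good example. The secure rate of the Gaussian codebooks of
Tekin and Yener~\cite{tekin} stays bounded as the power grows, whereas
Bagherikaram \textit{et al.}~\cite{bagheri} obtained $\frac{K-1}{K}$ sum secure
degrees of freedom (s.d.o.f.) for almost all gains by real alignment. Xie and
Ulukus~\cite{xie} added aligned cooperative jamming and showed that the optimal
value, again for almost all gains, is $\frac{K(K-1)}{K(K-1)+1}$.

Results at finite SNR came from the compute-and-forward strategy of Nazer and
Gastpar~\cite{nazer}, in the multiple-access form of Ordentlich \textit{et
al.}~\cite{oen}. Babaheidarian and Salimi~\cite{cheap} applied it to the GW-MAC
without jamming. Babaheidarian, Salimi and Papadimitratos~\cite{bsp} then
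combined it with the alignment pattern of~\cite{xie}, and their Theorem~1 is the
subject of this paper. Its proof uses $K^2$ nested pairs of coarse and fine
lattices, an extension of the decoding theorem of~\cite{oen}, the crypto lemma,
a bound from~\cite{cheap} on the entropy of a quantized sum, and an outer random
code. We know of no other proof. A later scheme by the same authors for
interference channels also rests on nested lattices~\cite{scalable}.

In this paper we keep the alignment and the outer random code, and replace the
other ingredients by one observation. Fix a lattice, and let $f(s)$ be the
entropy of a Gaussian vector of variance $s$ given its coset. If the transmitted
signals are Gaussian and their cosets are public, then each signal, each
effective noise at the receiver, and each aligned sum at the eavesdropper is a
Gaussian vector in a known coset. Every entropy in the problem is therefore
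equal to, or bounded by, a value of $f$. No equation has to be decoded, so one
lattice serves all equations, however different their noise levels. The proof
of the theorem uses only basic information theory and Siegel's mean value
formula~\cite{siegel}.

Several of the tools are known. Taking the coset of a Gaussian vector as a
dither is the dithered probabilistic shaping of Campello, Dadush and
Ling~\cite{cdl}, who treat the point-to-point channel and build on~\cite{lb}.
The correction term in our formula for $f$ is the capacity of the
mod-$\Lambda$ channel~\cite{ftc}, also called the KL flatness factor~\cite{llb}.
Its monotonicity is standard, as is averaging over lattices~\cite{loeliger}.
Compute-and-forward rates are written as entropy differences in~\cite{pastore}
and the work cited there. He and Yener~\cite{heyener} bound the leakage of a sum
of lattice signals and remove it with an outer wiretap code. Our outer code is a
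sum-rate version of known extensions~\cite{ckv,xwc} of Wyner's
scheme~\cite{wyner}. What we add is the reduction of the whole bound to the
function $f$ of a single lattice.

Section~\ref{sec:model} fixes the model and Section~\ref{sec:main} states the
results. Section~\ref{sec:proof} gives the scheme and its analysis, and
Section~\ref{sec:concl} concludes. The Appendix treats the degrees of freedom
and the outer code.

\section{System model}\label{sec:model}
There are $K\ge2$ users. The receiver and the eavesdropper observe
\begin{equation}\label{eq:channel}
\vy=\sum_{\ell=1}^K h_\ell\vx_\ell+\vz,\qquad
\vy_E=\sum_{\ell=1}^K g_\ell\vx_\ell+\vz_E,
\end{equation}
where $\vz$ and $\vz_E$ are independent standard Gaussian vectors. The gains are
real, fixed and known when the code is designed. They are nonzero, as they must
be for the bound of~\cite{bsp} to be defined. Logarithms are natural.

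At block length $N$, user $\ell$ holds a message $W_\ell$ that is uniform on
$\lceil e^{NR_\ell}\rceil$ values. The messages are independent, and we write
$W=(W_1,\dots,W_K)$. Using private randomness, user $\ell$ maps $W_\ell$ to an
input $\vx_\ell\in\R^N$ that always satisfies $\|\vx_\ell\|^2\le NP$. The
receiver forms an estimate $\hat W$ from $\vy$.

\begin{defi}[Achievable sum secure rate]
A number $R\ge0$ is achievable if $R=\sum_\ell R_\ell$ for some rates
$R_\ell\ge0$ such that, for every $\epsilon>0$ and all large $N$, some code has
\begin{equation}\label{eq:def}
\Pr(\hat W\ne W)<\epsilon,\qquad R\le\frac1N H(W|\vy_E)+\epsilon .
\end{equation}
\end{defi}
The second requirement is weak secrecy.

\section{Main results}\label{sec:main}
We first define the equation rates. Put $M=K(K-1)+1$. Given powers
$P_{\ell,i}>0$ for $1\le\ell,i\le K$, let
\begin{equation}\label{eq:gamma}
\gamma_{\ell,i}=\frac{g_\ell h_i}{g_i},\qquad
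S_{\ell,i}=\gamma_{\ell,i}^2P_{\ell,i}.
\end{equation}
In particular $\gamma_{\ell,\ell}=h_\ell$. The pairs $(\ell,i)$ with $\ell\ne i$
label the message signals. Number them $k=2,\dots,M$ in any order, and set
$S_k=S_{\ell,i}$ and $b_k=h_\ell/\gamma_{\ell,i}$. The index $k=1$ labels the
sum of the jamming signals, with $S_1=\sum_\ell S_{\ell,\ell}$ and $b_1=1$.

An equation with coefficient vector $\va\in\Z^M\setminus\{0\}$ has effective
noise variance
\begin{equation}\label{eq:sigma}
\sigma^2(\va)=\min_{\beta\in\R}
\Big\{\beta^2+\sum_{j=1}^M S_j(\beta b_j-a_j)^2\Big\}>0 .
\end{equation}
For coefficient vectors $\va^{(1)},\dots,\va^{(M)}$, write
\begin{equation}\label{eq:rcomb}
\sigma_k^2=\sigma^2(\va^{(k)}),\qquad
R_{comb,k}=\frac12\log\frac{S_k}{\sigma_k^2}\quad(k\ge2).
\end{equation}

\begin{theorem}\label{thm}
Let the gains be nonzero, and let $P_{\ell,i}>0$ satisfy
$\sum_iP_{\ell,i}\le P$ for every $\ell$. Take any linearly independent
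$\va^{(1)},\dots,\va^{(M)}\in\Z^M$, numbered so that
$\sigma_1^2=\min_k\sigma_k^2$. Then every $R\ge0$ with
\begin{equation}\label{eq:main}
R<\sum_{k=2}^{M}R_{comb,k}
-\frac12\sum_{i=1}^K\log
\frac{\sum_{\ell=1}^K\gamma_{\ell,i}^2P_{\ell,i}}{\gamma_{i,i}^2P_{i,i}}
\end{equation}
is an achievable sum secure rate.
\end{theorem}

\begin{remark}
This is Theorem~1 of~\cite{bsp}. The optimal equation rates used there come from
vectors attaining the successive minima of the quadratic form~\eqref{eq:sigma}.
That form is the minimized variance of the effective noise defined
in~\cite[Sec.~IV]{bsp}. In the matrix notation of that section,
$\tilde{\mathbf h}$ should be read as $\Gamma\vb$ with
$\vb=(b_1,\dots,b_M)^T$, since the printed vector omits the power fractions.
\end{remark}

\begin{remark}
Putting the least noisy equation first is the convention of~\cite{oen}. It is
implicit in~\cite{bsp}, where equation~1 belongs to the jamming signals and
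these use the finest lattices. The convention cannot be dropped. Take $K=2$, all
gains equal to $1$, $P_{\ell,i}=P/2$, and the vectors $(1,0,0)$, $(1,1,1)$,
$(0,0,1)$ in this order. Then $\sigma_2^2\le1$ and $\sigma_3^2\le P/2$, so the
right side of~\eqref{eq:main} would be at least $\frac12\log(P/8)$. But the two
channels are statistically identical, so no positive rate is secure.
\end{remark}

\begin{corollary}\label{cor}
For Lebesgue-almost all gains, with $P_{\ell,i}=P/K$ and optimal coefficient
vectors, the right side of~\eqref{eq:main} equals
\[
\Big(\frac{K(K-1)}{K(K-1)+1}+o(1)\Big)\frac12\log P
\qquad(P\to\infty).
\]
\end{corollary}

\begin{remark}
For almost all gains this gives both corollaries of~\cite{bsp}: the rate grows
like $\log P$, and it attains the optimal sum s.d.o.f.\ of~\cite{xie}.
\end{remark}

\section{The achievability scheme and analysis of security}\label{sec:proof}
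We choose an input distribution on blocks of $n$ channel uses, bound the
receiver's information from below, and bound the eavesdropper's information from
above.

The first sum in~\eqref{eq:main} is half the logarithm of
$(\min_k\sigma_k^2)\prod_{k\ge2}S_k/\prod_k\sigma_k^2$. Hence the bound is
continuous in the powers, even where the vectors must be renumbered, and we may
assume that $\sum_iP_{\ell,i}<P$ for every $\ell$.

\subsection*{Codebook construction and encoding strategy}
For a lattice $\Lambda\subset\R^n$, write $[\vx]\in\R^n/\Lambda$ for the coset
of $\vx$. Let $\vxi_s\sim\mathcal N(0,sI_n)$ and define
\[
f(s)=H\big(\vxi_s\,\big|\,[\vxi_s]\big).
\]
A coset is countable, so this is an average of ordinary discrete entropies. The
same is true of every entropy below. Since conditioning reduces entropy, for any
observation $O$,
\begin{equation}\label{eq:key}
H(\vxi_s|O)\le f(s)\quad\text{if $O$ determines $[\vxi_s]$.}
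\end{equation}

\begin{lemma}\label{lem:lattice}
For every $n\ge2$ and $\tau>0$ there is a lattice $\Lambda\subset\R^n$ with
\[
f(s)=\frac n2\log\frac s\tau+\Delta(s)\qquad(s>0),
\]
where $\Delta$ is finite, nonnegative and nonincreasing, and
$\Delta(\tau)\le\sqrt n$.
\end{lemma}

\begin{IEEEproof}
Let $\Lambda$ have covolume $v=(2\pi e\tau)^{n/2}$, and let $\varphi_s$ be the
density of $\vxi_s$. The coset $[\vxi_s]$ has the bounded density
$\bar\varphi_s(\vx)=\sum_{\lambda\in\Lambda}\varphi_s(\vx+\lambda)$ on a torus
of volume $v$. Within its coset, a point $\vx$ has probability
$\varphi_s(\vx)/\bar\varphi_s(\vx)$. Hence
\[
f(s)=\E\log\frac{\bar\varphi_s(\vxi_s)}{\varphi_s(\vxi_s)}
=\frac n2\log\frac s\tau+\E\log\big(v\bar\varphi_s(\vxi_s)\big).
\]
The last term, $\Delta(s)$, is the relative entropy of $[\vxi_s]$ with respect
to the uniform law, so it is nonnegative. Adding an independent Gaussian vector
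increases $s$ and preserves the uniform law. By data processing, $\Delta$ is
nonincreasing.

It remains to make $\Delta(\tau)=f(\tau)$ small. Siegel's formula~\cite{siegel}
states that for $n\ge2$ there is a probability law on the lattices of covolume
$v$ such that
$\E_\Lambda\sum_{\lambda\in\Lambda\setminus\{0\}}F(\lambda)=v^{-1}\int F$ for
every integrable $F\ge0$. Thus
$\E_\Lambda\bar\varphi_\tau(\vx)=\varphi_\tau(\vx)+1/v$, and Jensen's inequality
gives
\[
\E_\Lambda f(\tau)\le\E\log\Big(1+\frac1{v\varphi_\tau(\vxi_\tau)}\Big)
=\E\log(1+e^X),
\]
where $X=(\|\vxi_\tau\|^2/\tau-n)/2$ has mean $0$ and variance $n/2$. The right
side is at most
$\log2+\frac12\E|X|\le\log2+\sqrt{n/8}\le\sqrt n$. Some lattice does at least as
well as the average.
\end{IEEEproof}

Fix such a lattice for $\tau=\sigma_1^2$. The inner layer of the scheme consists
of independent vectors $\vu_{\ell,i}\sim\mathcal N(0,S_{\ell,i}I_n)$, from which
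we form
\begin{equation}\label{eq:inputs}
\vx_\ell=\sum_{i=1}^K\frac{\vu_{\ell,i}}{\gamma_{\ell,i}},\quad
V_\ell=(\vu_{\ell,i})_{i\ne\ell},\quad
D=\big([\vu_{\ell,i}]\big)_{\ell,i}.
\end{equation}
Here $V_\ell$ carries the data of user $\ell$, the vector $\vu_{\ell,\ell}$ is
its jamming signal, and the list $D$ of all $K^2$ cosets is public. The vectors
$\vu_{\ell,i}$ remain independent given $D$. Moreover,
$H(\vu_{\ell,i}|D)=f(S_{\ell,i})$ and
$\E\|\vx_\ell\|^2=n\sum_iP_{\ell,i}<nP$.

The outer layer is a random wiretap code with $D$ as its time-sharing variable.
It is described by the next lemma, which makes no use of lattices and is proved
in the Appendix. Write $V=(V_1,\dots,V_K)$.

\begin{lemma}\label{lem:outer}
Let the pairs $(V_\ell,\vx_\ell)$ be independent given $D$. Suppose that
$\vx_\ell\in\R^n$ has $\E\|\vx_\ell\|^2<nP$, and that $V_\ell$ is discrete given
$D$ with $H(V_\ell|D)<\infty$. Let $\vy,\vy_E$ be the outputs of $n$ uses
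of~\eqref{eq:channel}. Then every $R\ge0$ with
\[
nR<I(V;\vy|D)-I(V;\vy_E|D)
\]
is an achievable sum secure rate.
\end{lemma}

\subsection*{Decoding strategy}
The receiver decodes only the outer code. The integer equations serve to
estimate $I(V;\vy|D)$.

Put $\vu_1=\sum_\ell\vu_{\ell,\ell}$, and let $\vu_2,\dots,\vu_M$ be the message
signals, numbered as in Section~\ref{sec:main}. These vectors are independent,
$\vu_j\sim\mathcal N(0,S_jI_n)$, and $\vy=\sum_jb_j\vu_j+\vz$. Let $\beta_k$
attain the minimum in~\eqref{eq:sigma} for $\va^{(k)}$. The effective noise
\[
\vz_k=\beta_k\vy-\sum_{j=1}^Ma^{(k)}_j\vu_j
\]
then has exactly the law $\mathcal N(0,\sigma_k^2I_n)$.

Because the coefficients are integers, $(\vy,D)$ determines $[\vz_k]$. Because
the coefficient vectors are linearly independent, $(\vy,\vz_1,\dots,\vz_M)$
determines $V$. So by~\eqref{eq:key},
\[
H(V|\vy,D)\le\sum_{k=1}^MH(\vz_k|\vy,D)\le\sum_{k=1}^Mf(\sigma_k^2).
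\]
Every $\sigma_k^2$ is at least $\tau=\sigma_1^2$, so Lemma~\ref{lem:lattice}
gives $\Delta(\sigma_k^2)\le\sqrt n$. It also gives $\Delta(S_k)\ge0$. Therefore
\begin{align}
I(V;\vy|D)&\ge\sum_{k=2}^Mf(S_k)-\sum_{k=1}^Mf(\sigma_k^2)\nonumber\\
&\ge n\sum_{k=2}^MR_{comb,k}-M\sqrt n.\label{eq:bob}
\end{align}

\subsection*{Proof of weak secrecy}
Let $\vs_i=\sum_\ell\vu_{\ell,i}$ and $\vs=(\vs_1,\dots,\vs_K)$.
By~\eqref{eq:gamma},
\[
\vy_E=\sum_{i=1}^K\frac{g_i}{h_i}\,\vs_i+\vz_E .
\]
Each $\vs_i$ is Gaussian with variance $\sum_\ell S_{\ell,i}$ per coordinate,
and $D$ determines its coset. Given $V$, knowing $\vs$ is the same as knowing
all the jamming signals $\vu_{i,i}$. Data processing and~\eqref{eq:key} now give
\begin{align}
I(V;\vy_E|D)&\le H(\vs|D)-H(\vs|V,D)\nonumber\\
&\le\sum_{i=1}^K\Big[f\Big(\sum_\ell S_{\ell,i}\Big)-f(S_{i,i})\Big]\nonumber\\
&\le\frac n2\sum_{i=1}^K\log\frac{\sum_\ell S_{\ell,i}}{S_{i,i}},\label{eq:eve}
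\end{align}
where the last step holds because $\Delta$ is nonincreasing.

Subtract~\eqref{eq:eve} from~\eqref{eq:bob} and divide by $n$. The result is the
right side of~\eqref{eq:main} less $M/\sqrt n$. For large $n$ this exceeds $R$,
and Lemma~\ref{lem:outer} proves Theorem~\ref{thm}.\hfill$\blacksquare$

\section{Conclusion}\label{sec:concl}
The weak-secrecy bound of~\cite{bsp} follows from applying the entropy
inequality~\eqref{eq:key} twice, once to the receiver's effective noises and
once to the eavesdropper's aligned sums. One lattice suffices, and the only
property it must be chosen for is that $f(\sigma_1^2)$ is small compared with
the dimension. Since the rate formula is unchanged, we report no new
simulations.

\section{Appendix}
\subsection{Proof of Corollary~\ref{cor}}
This subsection is not needed for Theorem~\ref{thm}. Put $d=M-1$ and
$s=\sigma_1^2$. Implied constants depend on $K$ and the gains. With equal powers
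the second sum in~\eqref{eq:main} is constant, and $S_k=\Theta(P)$.

Let $S=\mathrm{diag}(S_1,\dots,S_M)$. The form~\eqref{eq:sigma} has matrix
$\Sigma=S-S\vb\vb^TS/(1+\vb^TS\vb)$, so
$\det\Sigma=\det S/(1+\vb^TS\vb)=\Theta(P^d)$. By Minkowski's second
theorem~\cite{cassels}, its successive minima satisfy
$\det\Sigma\le\prod_k\sigma_k^2\le M^M\det\Sigma$. Hence
\begin{equation}\label{eq:dof}
\sum_{k=2}^MR_{comb,k}=\frac12\log s+O(1),\qquad s=O(P^{d/M}).
\end{equation}

To bound $s$ from below we use the theorem of Kleinbock and
Margulis~\cite{klm}. Suppose that $1$ and $d$ real analytic functions
$b_2,\dots,b_M$ are linearly independent over $\R$ on a connected open set. Then
at almost every point, for each $\epsilon>0$, there is $c>0$ such that
\begin{equation}\label{eq:km}
\max_{k\ge2}|qb_k-p_k|\ge c|q|^{-1/d-\epsilon}
\end{equation}
for all integers $q\ne0$ and $p_k$. Our $b_k=h_\ell g_i/(g_\ell h_i)$ are
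distinct nonconstant Laurent monomials in the gains, so the theorem applies on
each orthant.

Write $\va^{(1)}=(q,p_2,\dots,p_M)$. By~\eqref{eq:sigma}, we have
$|\beta_1|\le\sqrt s$, while $|\beta_1-q|$ and all $|\beta_1b_k-p_k|$ are
$O(\sqrt{s/P})$. Thus $|q|=O(\sqrt s)$ and
$\max_k|qb_k-p_k|=O(\sqrt{s/P})=o(1)$. For large $P$, the value $q=0$ would
force $\va^{(1)}=0$. So~\eqref{eq:km} applies and gives
$s^{M/d+\epsilon}\ge c'P$ for some $c'>0$ independent of $P$. As $\epsilon$ is
arbitrary, $s=P^{d/M+o(1)}$, and~\eqref{eq:dof} proves the
corollary.\hfill$\blacksquare$

\subsection{Supplementary lemma}
We prove Lemma~\ref{lem:outer}. For a set $T$ of users and a vector $\rho$,
write $V_T=(V_\ell)_{\ell\in T}$ and $\rho(T)=\sum_{\ell\in T}\rho_\ell$.

\textit{Rates.} Let
\begin{align*}
t_\ell&=I(V_\ell;\vy|V_1,\dots,V_{\ell-1},D),\\
L(T)&=I(V_T;\vy_E|V_{T^c},D).
\end{align*}
Conditional independence gives $t(T)\le I(V_T;\vy|V_{T^c},D)$ and
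\[
L(T)=\sum_{\ell\in T}H(V_\ell|D)-H(V|\vy_E,D)+H(V_{T^c}|\vy_E,D).
\]
Hence $L$ is submodular, and we can use the usual tight-set
argument~\cite{edmonds}. Choose $r$ to maximize $\sum_\ell r_\ell$ subject to
$0\le r_\ell\le t_\ell$ and $r(T)\le L(T)$ for all $\ell$ and $T$. The function
$L-r$ is nonnegative and submodular, so the sets on which it vanishes are closed
under union. Let $Q$, possibly empty, be the largest of them. Then
\begin{equation}\label{eq:tight}
r(Q)=L(Q),\qquad r_\ell=t_\ell\quad(\ell\notin Q),
\end{equation}
since otherwise such an $r_\ell$ could be increased. Also
$\sum_\ell(t_\ell-r_\ell)\ge I(V;\vy|D)-I(V;\vy_E|D)>nR$. We may therefore split
$R$ as $nR_\ell=\alpha(t_\ell-r_\ell)$ with $0\le\alpha<1$. Users outside $Q$
have no message.

\textit{Code.} Fix $\theta\in(\alpha,1)$. Use $B=\lfloor N/n\rfloor$ blocks and
leave any remaining symbols idle. Draw $D^B$ as $B$ independent copies of $D$.
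User $\ell$ has a private index $J_\ell$, uniform on
$\lceil e^{B\theta r_\ell}\rceil$ values. Given $D^B$, draw one codeword for
each value of $(W_\ell,J_\ell)$, independently, from the $B$-fold product of
$P_{V_\ell|D}$. The user passes the selected codeword through
$P_{\vx_\ell|V_\ell,D}$ block by block. Let $\mathcal C$ consist of $D^B$ and
the codebooks. Averaged over $\mathcal C$, the transmitted blocks are
independent and have the law in the lemma.

\textit{Decoding.} We recall the multiple-access random coding bound
(cf.~\cite{egk}). Suppose that user $\ell$ has $O(e^{B\rho_\ell})$ such
codewords, and only one if $\rho_\ell=0$. Then the indices can be recovered from
$\mathcal C$ and $B$ blocks of an output $Y$, with vanishing average error,
provided that
\[
\rho(T)<I(V_T;Y|V_{T^c},D)\quad\text{whenever }\rho(T)>0 .
\]
To see this for our alphabets, accept a tuple of codewords if, for each such
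$T$, the product over blocks of $p(V_T|Y,V_{T^c},D)/p(V_T|D)$ exceeds
$e^{B(\rho(T)+\delta)}$. For small $\delta>0$, the true tuple is accepted with
probability tending to one, by the law of large numbers. For a tuple that is
wrong exactly on $T$, the product has mean at most one. Markov's inequality and
a union bound show that some wrong tuple is accepted with probability
$O(e^{-B\delta})$.

The bound applies to the receiver, because
$nR_\ell+\theta r_\ell\le\theta t_\ell$. With $\rho=\theta r$, it also applies
to an eavesdropper who is told $W$ and seeks $J=(J_1,\dots,J_K)$. By Fano's
inequality, $H(J|W,\vy_E^B,\mathcal C)=o(B)$.

\textit{Leakage.} Let $G=(\mathcal C,J_{Q^c})$. It is independent of $(W,J_Q)$
and determines $D^B$ and $V_{Q^c}^B$. The output depends on $(W,J,\mathcal C)$
only through $(D^B,V^B)$, so
\[
I(W,J_Q;\vy_E^B|G)\le I(V_Q^B;\vy_E^B|V_{Q^c}^B,D^B)=BL(Q).
\]
Using~\eqref{eq:tight}, we obtain
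\begin{align*}
I(W;\vy_E^B|\mathcal C)&\le I(W;\vy_E^B|G)\\
&=I(W,J_Q;\vy_E^B|G)-I(J_Q;\vy_E^B|W,G)\\
&\le BL(Q)-B\theta r(Q)+o(B)\\
&=B(1-\theta)L(Q)+o(B).
\end{align*}

\textit{Power and choice of a code.} A user whose input would have energy above
$NP$ sends zero instead. By the law of large numbers, the event $\mathcal E$
that some user does so has probability $o(1)$. The error probability rises by at
most $\Pr(\mathcal E)$. Conditioning on the indicator of $\mathcal E$ shows that
$H(W|\vy_E^B,\mathcal C)$ falls by at most $\log2+\Pr(\mathcal E)H(W)=o(B)$.

Given $\epsilon>0$, take $\theta$ close to $1$ and then $N$ large. The error
probability plus the leakage per channel use then has average less than
$\epsilon$ over $\mathcal C$. Fix a value of $\mathcal C$ for which this sum is
less than $\epsilon$. The resulting code uses no shared randomness, meets the
power constraint, and satisfies~\eqref{eq:def}.\hfill$\blacksquare$
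\end{document}
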